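\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\tO}{\tilde O}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{The unbiased measure over tensor networks with loops at large bond dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A uniformly random tensor network state is one drawn from the Fubini-Study volume of the set of states that the network represents. This measure is known for matrix product states, through a canonical form that networks with loops do not have. We determine it at large bond dimension $D$, assuming that all tensors have the same number $z\ge4$ of legs of dimension $D$, that an isoperimetric condition holds, and that the number of sites $N$ is at most a small power of $D$. Examples are qubit PEPS on a square torus with $N\ge 9\log_2D+4$, and planar holographic networks with no cycles of length three or four. With high probability, and up to powers of $N\log D$, the uniformly random state can be coupled to lie within distance $D^{-z/2}$ of a Gaussian network with one explicit matrix inserted on each bond. It lies within $D^{1-z/2}$ of the uncorrected Gaussian network, so the two ensembles have asymptotically equal entanglement entropies. We also obtain the dimension of these varieties, and an asymptotic formula for their degree times the number of gauge-inequivalent representations of a generic state.
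\end{abstract}

\maketitle

\textit{Introduction}---Random tensor networks are the standard model of a typical state with limited entanglement. They reproduce the Ryu-Takayanagi formula of holography \cite{Hayden}, and they are used to estimate the correlation length and contraction cost of projected entangled pair states (PEPS) \cite{Lancien,Gonzalez}. In all of this work the tensors are drawn independently. That is a distribution over parameters, and a property which is common among parameters need not be common among states. The states represented by a network form a subvariety of projective Hilbert space, which has its own uniform measure, the Fubini-Study (FS) volume.

Leontica and Green \cite{LG} showed that the distinction matters for matrix product states (MPS). They found that the FS measure is the product of local Haar measures weighted by $\prod_i(\det\Gamma_i)^{D(d-1)}$, where $\Gamma_i$ carries the Schmidt spectrum of bond $i$, and they observed that the weight changes this spectrum. Rosana and Schmidt \cite{RS} used the same volume to compute the degree of MPS varieties, following the treatment of Tucker tensors by Breiding and Santarsiero \cite{BS}. All of these networks are free of loops. Ref.~\cite{LG} asked what happens for PEPS and other geometries.

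Loops bring two difficulties. There is no isometric canonical form, so the volume element is a determinant whose entries are contractions of the entire network. More seriously, the set of states need not be closed \cite{LQY}. Well-normalized tensors can contract to nearly zero, and there the normalized state varies very rapidly with the tensors. A set of tensors that is exponentially rare under independent sampling could therefore carry most of the volume. To our knowledge, neither the FS measure nor its total mass has been determined for networks with loops, beyond individual small cases.

We solve this problem when the bond dimension is large compared with the size of the network. We never estimate the volume near the rare tensors. Instead, we bound the total volume from above by a topological invariant, and then show that tensors close to typical Gaussian ones already supply almost all of it. The leading bias turns out to be local and can be removed bond by bond.

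\textit{Tensor network states}---Let $(V,E)$ be a connected simple graph with $N$ sites. Each site $v$ has exactly $z$ legs of dimension $D$. A leg either belongs to a bond $e\in E$ or is left open. Each site also has a physical leg of fixed dimension $d\ge1$, so its tensor $A_v$ has $n=dD^z$ entries. Contracting the bonds and multiplying by $D^{|E|/2}$ gives a vector $\Psi(A)$ on the physical and open legs. We write $\cX$ for the closure of the set of these states in projective space, and $\mu_{FS}$ for the normalized volume of its smooth part.

For a set of sites $T$, let $b(T)$ count the legs of dimension $D$ that leave $T$, including open ones. We call the network \emph{admissible} if every $T$ with $|T|\ge3$ and $d^{|T|}<D^{2z+1}$ satisfies
\begin{equation}
 b(T)\ge 2z,
\end{equation}
with equality only when $T$ induces a path or a cycle.

On a square torus of side at least five, $b(T)\le8$ forces $T$ or its complement to have at most four sites. This PEPS is therefore admissible once $d^{N-4}\ge D^9$. A restriction of this kind is natural, since the network has more parameters than the Hilbert space has dimensions when $d^N<D^4$. Large triangular and cubic tori are admissible in the same way once $d^{N-3}\ge D^{13}$. By Euler's formula, every planar network with $z\ge4$ and no cycles of length three or four is admissible for all $d\ge1$. This covers trees and finite patches of the hyperbolic pentagon tiling with open boundary legs.

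Orient each bond $e=(v,w)$. For a $D\times D$ matrix $Y$, let $[Y]_{ve}$ act as $Y$ on leg $e$ of $A_v$, and let $[Y]_{we}$ act as $Y^T$ on leg $e$ of $A_w$. Either one inserts $Y$ on the bond. With $\tr$ the normalized trace, we define the marginal of a tensor on a bond by
\begin{equation}
 \tr\big(\rho_{ve}(A)\,Y\big)=\langle A_v,[Y]_{ve}A_v\rangle .
\end{equation}

\textit{Network measure}---Let $G$ be a set of tensors with independent complex Gaussian entries of variance $1/n$, so that $\Psi(G)$ is the usual random tensor network state. On each bond form the mean marginal
\begin{equation}
 \bar\rho_e=\tfrac12\big(\rho_{ve}(G)+\rho_{we}(G)\big),
\end{equation}
and let $\Psi^\sharp(G)$ be the network with $\bar\rho_e^{\,-1/2}$ inserted on every bond. We write $\dist$ for the trace distance between normalized states.

\begin{theorem}
Fix $z\ge4$ and $d\ge1$. There are constants $C$ and $D_0$ such that the following holds for every $D\ge D_0$ and every admissible network with $N\le D^{1/C}$. Put $\ell=N\log D$.

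(a) A state $\Phi$ with law $\mu_{FS}$ can be coupled with $G$ so that, with probability at least $1-1/D$,
\begin{align}
 \dist\big(\Phi,\Psi^\sharp(G)\big)&\le \ell^C D^{-z/2},\label{eq:sharp}\\
 \dist\big(\Phi,\Psi(G)\big)&\le \ell^C D^{1-z/2}.\label{eq:plain}
\end{align}

(b) The dimension of $\cX$ is $m=N(n-1)-|E|(D^2-1)$. A generic state of $\cX$ has a finite number $q$ of representations, up to gauge transformations and rescaling, and
\begin{equation}\label{eq:degree}
 \left|\log(q\deg\cX)-\log\frac{m!\;\kappa^{|E|}}{((n-1)!)^N}\right|\le\ell^C,
\end{equation}
where
\begin{equation}
 \kappa=\frac{\sqrt D\,(nD/2)^{(D^2-1)/2}}{(2\pi)^{(D-1)/2}}\prod_{j=1}^{D-1}j!\,.
\end{equation}
\end{theorem}

The proof is given in the Supplementary Material and has three steps. Call a set of tensors \emph{balanced} if each has norm one and the two marginals agree on every bond,
\begin{equation}
 \rho_{ve}=\rho_{we}=1+\Lambda_e .
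\end{equation}
This is the minimal canonical form of Acuaviva \emph{et al.} \cite{Acuaviva}. Modulo unitary gauge, balanced tensors form a K\"ahler manifold with a form $\omega_0$ inherited from the flat metric on tensors. The FS form pulls back to a second form $\omega_1$ on this manifold.

First, a form of B\'ezout's theorem gives
\begin{equation}\label{eq:budget}
 \int\omega_1^m\le\int\omega_0^m .
\end{equation}
Second, the measure $\omega_0^m$ describes Gaussian tensors conditioned to be balanced. We show that a random gauge transformation almost undoes the conditioning. Third, we deform $\omega_0$ into $\omega_1$ by Moser's volume-preserving flow \cite{Moser}. A loop expansion shows that nearly all trajectories are short, and that their only significant effect is to halve each $\Lambda_e$. Their endpoints nearly exhaust the right side of Eq.~\eqref{eq:budget}, which leaves almost no FS volume for the rest of the manifold.

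\textit{Properties}---The logarithm of the Hilbert space dimension is at most $N\log n$. Eq.~\eqref{eq:plain} and the Fannes inequality \cite{Fannes} therefore give the following, after enlarging $C$.

\begin{corollary}
Under the assumptions of the theorem, with probability at least $1-1/D$ the von Neumann entropies of $\Phi$ and $\Psi(G)$ differ by at most $\ell^CD^{1-z/2}$ for all subsystems at once.
\end{corollary}

For a fixed admissible network with $d=1$, the entropy of a set of open legs in $\Psi(G)$ is asymptotically $\log D$ times the size of the minimal cut \cite{Hayden}. The same formula thus holds for all but a vanishing fraction of the states in $\cX$. In this setting the Ryu-Takayanagi formula is a property of the variety, and it does not depend on having chosen the tensors independently.

The volume of $\cX$ is $\pi^m\deg\cX/m!$, so Eq.~\eqref{eq:degree} evaluates the partition function of the ensemble. The logarithm in it has terms of order $Nn\log N$ and $ND^2\log D$, while the error is polynomial in $N\log D$.

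On a square torus whose side exceeds a suitable constant times $\log D$, we have $q=1$. This follows from the fundamental theorem for normal PEPS \cite{Molnar}, by which two representations of the same state are gauge equivalent if both are injective on blocks small compared with the torus. Generic blocks of side proportional to $\log D$ are injective. To see this, place horizontal and vertical MPS tensors on alternate sites, with an identity in the other direction, and use that generic chains of length $2\lceil\log_dD\rceil$ are injective \cite{Klep}. In this case the dimension also follows from Ref.~\cite{Molnar}. For general graphs $m$ was known to be an upper bound, attained at large physical dimension \cite{BDG}.

Although the bias barely moves the state, it can be detected.

\begin{corollary}\label{cor:singular}
Under the assumptions of the theorem, suppose that $q=1$ and fix a bond $e$. As $D\to\infty$, the quantity $(n/D^2)\tr\Lambda_e^2$ of the balanced representation tends in probability to $1/2$ for $\Psi(G)$ and to $1/8$ for $\Phi$. The total variation distance between the two ensembles therefore tends to one.
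\end{corollary}

\textit{Sampling}---Eq.~\eqref{eq:sharp} gives a direct sampler. Draw Gaussian tensors, compute the two marginals on each bond, and insert the inverse square root of their mean. This takes $O(NnD)$ operations and needs neither a Markov chain nor a contraction of the network. The guarantee is closeness under a coupling, which controls every Lipschitz function of the state. We do not claim closeness in total variation.

The rule can be checked informally on a chain whose physical dimension $d'=n/D^2$ is large. To leading order the corrected state has Schmidt spectrum $\bar\rho_e/D$, whose relative variance is $1/(2d')$. This agrees with the approximate value $1/(2d'-1)$ of Ref.~\cite{LG}.

\textit{Discussion}---The size of the correction on each bond is $D/\sqrt n$. For an MPS this equals $d^{-1/2}$ at every bond dimension, in line with the finite effect seen in Ref.~\cite{LG}. For a square-lattice PEPS it is of order $1/D$. In the range of the theorem, any property of Gaussian networks that holds with high probability and is stable under small changes of the state also holds for most states of the variety.

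The theorem does not reach the thermodynamic limit at fixed $D$. There we expect a finite density of atypical tensors, and a local version of Eq.~\eqref{eq:budget} would be needed. It also leaves out tensors with three large legs, which occur on the honeycomb lattice and along the edge of a PEPS without open boundary legs. Eq.~\eqref{eq:budget} does not use admissibility or the size of $D$, so extending the result to these geometries is a matter of controlling the flow over longer distances.

\onecolumngrid

\begin{center}\textbf{Supplementary Material}\end{center}

We use three length scales in the space of tensors $W=\bigoplus_v\mathbb C^n$,
\begin{equation}
 \epsilon=n^{-1/2},\qquad r=D^\alpha\epsilon,\qquad x=D\epsilon,\qquad\text{where }\alpha=\frac1{50z}.
\end{equation}
Since $z\ge4$, they satisfy $Dx\le1$, $x^2\le\epsilon$ and $\sqrt D\,r\le x$. For a matrix, $\|Y\|$ is the operator norm and $\|Y\|_2^2=\tr Y^\dagger Y$. The law of $G$ is $\gamma$. Constants $c$ depend only on $z$ and $d$. Both $a\lesssim b$ and $a=\tO(b)$ mean $|a|\le\ell^cb$. The constants $C$ and $D_0$ are chosen last, so that each such power of $\ell$ is smaller than each fixed positive power of $D$ that occurs. ``With high probability'' means with probability at least $1-cD^{-2}$.

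\section{Balanced tensors and the bound on the total volume}

Let $\hh$ be the real space of Hermitian operators on $W$ of the form
\begin{equation}
 H=\bigoplus_v\Big(c_v+\sum_{e\ni v}\pm[H_e]_{ve}\Big),
\end{equation}
where $c_v$ is real, $H_e$ is traceless and Hermitian, and the signs at the two ends of a bond are opposite. Its dimension is $p=N+|E|(D^2-1)=Nn-m$. We give it the Euclidean norm $|H|^2=\Tr H^2/n=\sum_vc_v^2+2\sum_e\|H_e\|_2^2$. The compact group $\cK=\exp(i\hh)$ has complexification $\cG=\exp(\hh)\cK$, which consists of the gauge transformations and rescalings. Define $M(A)\in\hh$ and a symmetric operator $Q_A$ on $\hh$ by
\begin{equation}
 (M(A),H)=\langle A,HA\rangle-\Tr H/n,\qquad (H,Q_AH)=\|HA\|^2 .
\end{equation}
The map $M$ is a moment map, and its zeros are the balanced tensors. Let $\cZ$ be the set of balanced tensors with trivial stabilizer in $\cG$. A generic tensor with at least four legs of dimension $D\ge3$ is fixed by no product operator other than the identity \cite{Sauerwein}. Hence almost every point of $W$ has trivial stabilizer. We will see in Sec.~\ref{sec:balanced} that $\cZ$ is not empty.

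We use the standard theory of K\"ahler quotients \cite{KN,GS}. The space $\cY=\cZ/\cK$ is a complex manifold of dimension $m$, and it is Zariski open in the projective quotient of $W$ by $\cG$. Its tangent space at $A$ consists of the \emph{horizontal} vectors, those orthogonal to $HA$ for all $H\in\hh$. The flat metric on these vectors is K\"ahler, with form $\omega_0$. The components of $\Psi$ are sections of the line bundle whose curvature is $\omega_0$. So the pullback of the FS form is
\begin{equation}\label{eq:forms}
 \omega_1=\omega_0+i\partial\bar\partial u,\qquad u(A)=\log\|\Psi(A)\|^2\quad\text{for }A\in\cZ .
\end{equation}

\begin{lemma}\label{lem:budget}
We have $\int_\cY\omega_1^m\le\int_\cY\omega_0^m<\infty$.
\end{lemma}

\begin{proof}
We use the following fact \cite{BEGZ}. Let $\theta$ be a positive multiple of the FS form on an $m$-dimensional projective variety. Let $\varphi$ be smooth and bounded above on a smooth Zariski-open dense subset, with $\theta+i\partial\bar\partial\varphi\ge0$. Then $\int(\theta+i\partial\bar\partial\varphi)^m\le\int\theta^m$ on that subset, with equality if $\varphi$ is bounded.

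For a suitable $k$, a basis $f=(f_1,f_2,\ldots)$ of the gauge-invariant polynomials of degree $k$ in each tensor embeds the quotient in projective space. Let $\theta$ be $1/k$ times the induced form. As in Eq.~\eqref{eq:forms}, $\omega_0=\theta+i\partial\bar\partial\varphi$ with $\varphi=-k^{-1}\log\|f\|^2$. The balanced tensors form a compact set on which $f$ has no zero. So $\varphi$ is bounded and $\varphi+u$ is bounded above.
\end{proof}

Define $Z_0=\int_\cZ\delta(M)\,d\gamma$ and the probability measure $d\mu_0=Z_0^{-1}\delta(M)\,d\gamma$ on $\cZ$. The measure $\delta(M)\,dA$ is surface measure divided by $2^p\sqrt{\det Q_A}$, and the $\cK$-orbit of $A$ has volume $\vol\cK\sqrt{\det Q_A}$. The density of $\gamma$ is constant on $\cZ$. Hence $\mu_0$ projects to the normalized measure $\omega_0^m$, and
\begin{equation}\label{eq:vol0}
 \int_\cY\Big(\frac{\omega_0}{2\pi}\Big)^m=m!\,\frac{(2\pi)^p}{\vol\cK}\Big(\frac en\Big)^{Nn}Z_0 .
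\end{equation}

By the Kempf-Ness theorem, the map $(A,H)\mapsto A'=e^HA$ is injective on $\cZ\times\hh$. In these coordinates Lebesgue measure is
\begin{equation}\label{eq:FP}
 dA'=2^p\det Q_A\;e^{2\Tr H}j(H)\,\delta(M(A))\,dA\,dH,\qquad
 j(H)=\prod_e\prod_{a<b}\frac{\sinh^2(h_a-h_b)}{(h_a-h_b)^2},
\end{equation}
where $h_a$ are the eigenvalues of $H_e$. At $H=0$ this holds because $M(e^HA)=2Q_AH$ to first order. It extends to all $H$ because $g\in\cG$ multiplies Lebesgue measure by $|\det g|^2$, and $j(H)\,dH$ is the invariant measure on $\cG/\cK$.

\section{Estimates near Gaussian tensors}

Call $G$ \emph{typical} if its stabilizer is trivial and the following bounds hold at every site:
\begin{gather}
 \|G_v\|^2=1+\tO(\epsilon),\qquad \|\rho_{ve}(G)-1\|\lesssim x,\label{eq:G1}\\
 \|OG_v\|\lesssim\|O\|_2,\label{eq:G2}\\
 \Big|\langle G_v,Y_1\cdots Y_zG_v\rangle-\prod_j\tr Y_j\Big|\lesssim x\,\|Y_1\|_2\|Y_2\|_2\prod_{j>2}\|Y_j\| .\label{eq:G3}
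\end{gather}
Here $O$ is any operator on two of the $z$ legs, and $Y_1,\ldots,Y_z$ are any matrices on the $z$ legs, taken in any order.

These bounds hold with high probability. Eqs.~\eqref{eq:G1} and \eqref{eq:G2} are the usual norm and singular value bounds for Gaussian matrices of sizes $D\times(n/D)$ and $D^2\times(n/D^2)$ \cite{Vershynin}. For Eq.~\eqref{eq:G3}, fix matrices whose indicated norms are one. Their product has $\|\cdot\|_2\le1$ and $\|\cdot\|\le D$. By the Hanson-Wright inequality, a deviation larger than $t=\ell x$ has probability at most $4\exp[-cn\min(t^2,t/D)]\le4e^{-c\ell D^2}$. A union bound over nets of the $z$ unit balls, which have $e^{O(D^2)}$ points, completes the argument.

Eqs.~\eqref{eq:G2} and \eqref{eq:G3} remain true when the copies of $G_v$ are replaced by any tensors within distance $\tO(x)$ of it. For Eq.~\eqref{eq:G2}, use $\|O\|\le D\|O\|_2$ and $Dx\le1$. In Eq.~\eqref{eq:G3}, terms linear in the perturbation are $\tO(x)$ by Eq.~\eqref{eq:G2}, and the quadratic term is $\tO(Dx^2)$.

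For typical $G$ and a constant $K$, we will work in the convex sets
\begin{equation}
 \cN(K,s)=\Big\{A:\ A_v=G_v+\sum_{e\ni v}[X_{ve}]_{ve}G_v+\delta_v,\quad \|X_{ve}\|\le\ell^Kx,\quad\|\delta\|\le s\Big\},\qquad s\le r .
\end{equation}
They are wide along the directions that insert a matrix on a bond, and narrow in all others. For $A\in\cN(K,r)$, Eq.~\eqref{eq:G2} and $\sqrt D\,r\le x$ give
\begin{equation}\label{eq:oneleg}
 \|[Y]_{ve}(A_v-G_v)\|\lesssim x\|Y\|_2,\qquad\text{and hence}\qquad\|\rho_{ve}(A)-1\|\lesssim x .
\end{equation}

Consider families $Y=(Y_{ve})$ of traceless matrices, one for each end of each bond, with squared norm $\sum\|Y_{ve}\|_2^2$. Let $S$ exchange the two ends of every bond, and define $J=J_A$ by
\begin{equation}
 (JY)_v=\sum_{e\ni v}[Y_{ve}]_{ve}A_v .
\end{equation}
Then $(J^*A)_{ve}$ is the traceless part of $\rho_{ve}(A)$. When $A$ moves with velocity $\dot A$, this traceless part moves with velocity $(J^*\dot A)_{ve}+\text{h.c.}$ On $\cN(K,r)$ we have
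\begin{equation}\label{eq:JJ}
 J^*J=1+\tO(x),\qquad J^*A=\tO(x),\qquad Q_A=1+\tO(x),
\end{equation}
using Eq.~\eqref{eq:oneleg} for two matrices on the same leg and Eq.~\eqref{eq:G3} for different legs. A vector $\eta$ is horizontal exactly when $\eta_v\perp A_v$ for all $v$ and $SJ^*\eta=J^*\eta$.

\section{Loop expansion of the overlap}

\begin{lemma}\label{lem:overlap}
Fix $K$. With high probability, for all $A,A'\in\cN(K,r)$ and all unit vectors $\eta$ with $\eta_v\perp A_v$ for every $v$,
\begin{equation}\label{eq:overlap}
 \|\Psi(A)\|^2=1+\tO(x),\qquad
 \langle\Psi(A'),d\Psi_A\eta\rangle=\langle A',(1+JSJ^*)\eta\rangle+\tO(\epsilon).
\end{equation}
\end{lemma}

The rest of this section proves the lemma. The expansion is a variant of the loop series around a product background \cite{Loop}.

Since $x^2\le\epsilon$, we can write $A_v=g_vB_v$ and $A'_v=g'_vB'_v$, where $B$ and $B'$ are within $2r$ of $G$. Here $g_v$ and $g_v'$ are products over the bonds at $v$ of one-leg operators $g_{ve}$ and $g'_{ve}$, each within $\ell^Kx$ of the identity. Define $R_{ve}=1+\tO(x)$ by $[R_{ve}]_{ve}=g_{ve}g_{ve}'^\dagger$.

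Let each $P_e$ run over a Hermitian basis of the $D\times D$ matrices, orthonormal for $\|\cdot\|_2$. Completeness of this basis gives
\begin{equation}
 \langle\Psi(A'),\Psi(A)\rangle=\sum_{(P_e)}\prod_v\Big\langle A'_v,\prod_{e\ni v}[P_e]_{ve}A_v\Big\rangle .
\end{equation}
Write the factor at $v$ as $\prod_{e\ni v}\tr(P_eR_{ve})+\theta_v(P)$. The first term is the mean that the factor would have if $B_v=B_v'$ were Gaussian. The multilinear form $\theta_v$ is bounded by the right side of Eq.~\eqref{eq:G3}. Expanding the product gives $\sum_TF_T$, where $T$ is the set of sites at which $\theta_v$ is chosen.

Call $T$ \emph{small} if $|T|\le2$, or if it induces a path or cycle with $b(T)=2z$. Let $F_{\rm far}$ be the sum of $F_T$ over all other sets. By admissibility, each of those has $b(T)\ge2z+1$ or $d^{|T|}\ge D^{2z+1}$.

\subsection*{The far terms}

We show that with high probability
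\begin{equation}\label{eq:far}
 |F_{\rm far}|\le\epsilon^2
\end{equation}
for all such $g,g'$ and all $B,B'$ within $3r$ of $G$. Cauchy's estimate in $B$, at fixed $g,g',B'$, then bounds the derivative of $F_{\rm far}$ along $\eta$ by $\epsilon$.

Put $k=\lceil D^{3\alpha}\rceil$. We first bound a moment of $F_{\rm far}$ at a random argument. Let $B=G+\xi$, $B'=G+\xi'$, $g_{ve}=1+\Xi_{ve}$ and $g'_{ve}=1+\Xi'_{ve}$. All the new entries are independent complex Gaussians, of variance $1/(nN)$ for $\xi,\xi'$ and $1/(DN^2)$ for $\Xi,\Xi'$.

Fix $g,g'$ and apply Wick's theorem to the $2k$ factors of $|F_{\rm far}|^{2k}$, as in Ref.~\cite{Hayden}. A pairing at $v$ is a permutation $\sigma_v\in S_{2k}$. The form $\theta_v$ is exactly the factor at $v$ with its self-pairing removed. So we sum over those $\sigma$ for which none of the sets $T_j=\{v:\sigma_v(j)\ne j\}$ is small. Each closed index loop contributes at most its dimension times the norms of the matrices on it. With $|\sigma|$ equal to $2k$ minus the number of cycles, the weight of a pairing is at most
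\begin{equation}\label{eq:weight}
 (1+1/N)^{2kN}\prod_{v,e}\big(\|g_{ve}\|\,\|g'_{ve}\|\big)^{2k}
 \prod_{e=(v,w)}D^{-|\sigma_v^{-1}\sigma_w|}\prod_{\text{open legs}}D^{-|\sigma_v|}\prod_vd^{-|\sigma_v|}.
\end{equation}
Since $k\le D$, we have $\mathbb E\|g_{ve}\|^{2k}\le(1+c/N)^{2k}$. The first two factors therefore average to at most $c^k$.

The number $|\sigma|$ is at least half the number of points that $\sigma$ moves. For each $j$ consider the function $s_j(v)=\sigma_v(j)$. Call a bond broken if $s_j$ differs at its ends, and call an open leg broken if its site lies in $T_j$. If $t_j$ bonds and open legs are broken, then $t_j\ge b(T_j)$. The last three products in Eq.~\eqref{eq:weight} are at most $\prod_jD^{-t_j/2}d^{-|T_j|/2}$.

Now drop the requirement that the $\sigma_v$ are bijections, so that the sum factorizes over $j$. Since the graph is connected, at most $(zN)^t(2k)^{t+1}$ functions $s_j$ have $t_j=t$. Therefore
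\begin{equation}
 \big(\mathbb E|F_{\rm far}|^{2k}\big)^{1/2k}
 \le ck\Bigg[\sum_{t\ge2z+1}\Big(\frac{2kzN}{\sqrt D}\Big)^t+D^{-z-1/2}\sum_{t\ge0}\Big(\frac{2kzN}{\sqrt D}\Big)^t\Bigg]\le D^{-z-1/3},
\end{equation}
where we used $k^{2z+2}\le cD^{3/20}$. By Markov's inequality, with probability at least $1-e^{-k}$ over $G$, the average of $|F_{\rm far}|^{2k}$ over the new Gaussians is at most $e^kD^{-2k(z+1/3)}$.

We turn this average into a uniform bound. If $f$ is a polynomial and $\zeta$ has independent complex Gaussian entries of variances $s_a$, then \cite{Bargmann}
\begin{equation}
 |f(y)|^2\le\exp\Big(\sum_a|y_a|^2/s_a\Big)\,\mathbb E|f(\zeta)|^2 .
\end{equation}
Apply this to $F_{\rm far}^k$, which is a polynomial in $\xi,\Xi$ and the conjugates of $\xi',\Xi'$. At the arguments we need, the exponent is at most $18ND^{2\alpha}+\tO(D^2x^2)\le k$. Thus $|F_{\rm far}|\le eD^{-z-1/3}$, which proves Eq.~\eqref{eq:far}.

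\subsection*{The small terms}

Sum over $P_e$ on each bond that is not inside $T$. A bond with both ends outside $T$ gives a constant $1+\tO(x)$. A bond from $v\in T$ to $w\notin T$ puts $R_{we}$ into the corresponding slot of $\theta_v$. A site of a small set has at most two bonds inside $T$, so $\theta_v$ becomes a scalar, a vector or a $D^2\times D^2$ matrix $\Theta_v$. Write $\partial$ for the holomorphic derivative in $A$ along $\eta$, at fixed $R$. Eqs.~\eqref{eq:G3} and \eqref{eq:G2} give
\begin{equation}
 \|\Theta_v\|\lesssim x,\qquad\|\Theta_v\|_{HS}\lesssim Dx,\qquad\|\partial\Theta_v\|_{HS}\lesssim1,
\end{equation}
where $\|\cdot\|_{HS}$ is the unnormalized Hilbert-Schmidt norm.

The small sets with at least three sites are three-site paths and four-cycles when $z=4$, and triangles when $z=6$. A path contributes $\tO(x^3)$, with derivative $\tO(x^2)$. A cycle of length $j$ is a trace of $j$ matrices. It contributes $\tO(D^2x^j)=\tO(x)$, with derivative $\tO(Dx^{j-1})=\tO(\epsilon)$ in both cases. Sets of one or two sites contribute $\tO(x)$, and the empty set gives $1+\tO(x)$. This proves the first claim of the lemma.

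It remains to differentiate the terms with one or two sites. Put $Y=J^*\eta$. Since $\eta_v\perp A_v$, we have $\langle A_v,[P]_{ve}\eta_v\rangle=\tr(PY_{ve})$ for every $P$. For a single site, expanding in $R-1$ gives
\begin{equation}\label{eq:single}
 \partial F_{\{v\}}=\langle A'_v,\eta_v\rangle+\sum_{e\ni v}\tr(R_{we}Y_{ve})+\tO(x^2),
\end{equation}
where $w$ is the other end of $e$. Both displayed terms are $\tO(x)$, so the constants $1+\tO(x)$ affect only the error. For the same reason, two nonadjacent sites contribute $\tO(x^2)$ to the derivative.

Let $T=\{v,w\}$ consist of the ends of a bond $e$, and let the derivative fall on $v$. By Eq.~\eqref{eq:oneleg}, the vector $\partial\Theta_v$ is the matrix $Y_{ve}$ up to $\tO(x)$ in $\|\cdot\|_2$. The term is therefore $\Theta_w(Y_{ve})+\tO(x^2)$. By Eq.~\eqref{eq:G3}, replacing the matrices $R$ in the other slots of $\theta_w$ by the identity costs $\tO(x^2)$. We are left with
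\begin{equation}
 \langle A'_w,[Y_{ve}]_{we}A_w\rangle-\tr(R_{we}Y_{ve})+\tO(x^2).
\end{equation}
The trace cancels against Eq.~\eqref{eq:single}, and the first terms sum to $\langle A',JSY\rangle$. Since $x^2\le\epsilon$, Lemma~\ref{lem:overlap} follows. \qed

\section{Conditioning on balance is almost a gauge transformation}\label{sec:balanced}

For a constant $K_1\ge2$, let $\hh_1\subset\hh$ be defined by $|c_v|\le\ell^{K_1}\epsilon$ and $\|H_e\|\le\ell^{K_1}x$. Let $\cZ_1$ be the set of points of $\cZ$ at distance at most $\ell^{K_1}x$ from the set of typical tensors.

\begin{lemma}\label{lem:couple}
For a suitable $K_1$, there is a coupling of $A\sim\mu_0$, $G\sim\gamma$ and a random $H\in\hh$ such that, with high probability, $H\in\hh_1$ and $\|e^HA-G\|\lesssim\epsilon$. Moreover, $Z_0=(n/2\pi)^{p/2}e^{\tO(1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: typical tensors can be balanced.} Let $G$ be typical and put $H_0=M(G)/2$. By Eq.~\eqref{eq:G1}, its components satisfy $|c_v|\lesssim\epsilon$ and $\|H_e\|\lesssim x$. When $\|H\|\lesssim x$ and $|c_v|\lesssim\epsilon$, Eq.~\eqref{eq:JJ} shows that the derivative of $H\mapsto M(e^{-H}G)$ is $-2+\tO(x)$. Hence $|M(e^{-H_0}G)|\lesssim x^2$. The map $H\mapsto H+\frac12M(e^{-H}G)$ is then a contraction of a ball of radius $\tO(x^2)$ about $H_0$, on which $\|H-H_0\|\lesssim\sqrt D\,x^2$. At its fixed point, $e^{-H}G$ is balanced. Choose $K_1$ large enough that $(e^{-H}G,H)\in\cZ_1\times\hh_1$.

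\emph{Step 2: the Gaussian density on $\cZ_1\times\hh_1$.} Let $A\in\cZ_1$. Eq.~\eqref{eq:G3} gives $\|\Lambda_e\|_2\lesssim x$. A block of $Q_A-1$ that couples two different bonds has size at most $D^2$ and norm $\tO(x)$. The block of a single bond comes from $Y\mapsto\frac12\{\Lambda_e,Y\}$, which has norm $\tO(\sqrt Dx)$ and Hilbert-Schmidt norm $\tO(Dx)$. The couplings to the $c_v$ are $\tO(x)$. Thus $\|Q_A-1\|\le1/2$ and $\|Q_A-1\|_{HS}\lesssim1$.

The squares of an orthonormal basis of $\hh$ sum to a scalar on each site, and $\|A_v\|=1$. This gives $\Tr Q_A=p$, so $\log\det Q_A=\tO(1)$.

For $H\in\hh_1$ we have $0\le\log j(H)\lesssim D^2x^2\le1$. Since $M(A)=0$,
\begin{equation}
 n\|e^HA\|^2-2\Tr H=nN+2n(H,Q_AH)+\tfrac43n\langle A,H^3A\rangle+\tO(nx^4).
\end{equation}
Eq.~\eqref{eq:G3} gives $n\langle A,H^3A\rangle=\Tr H^3+\tO(nx^4)$. In $\Tr H^3$, the terms $\tr H_e^3$ cancel between the two ends of each bond. What remains is
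\begin{equation}
 \Tr H^3=n\sum_v\Big(c_v^3+3c_v\sum_{e\ni v}\tr H_e^2\Big)=\tO(n\epsilon x^2).
\end{equation}
Both $nx^4$ and $n\epsilon x^2$ are at most one. Let $\nu_A$ be the Gaussian probability measure on $\hh$ with density proportional to $e^{-2n(H,Q_AH)}$. Eq.~\eqref{eq:FP} now gives
\begin{equation}\label{eq:density}
 d\gamma(e^HA)=Z_0\,(2\pi/n)^{p/2}\,e^{\tO(1)}\,d\mu_0(A)\,d\nu_A(H)\qquad\text{on }\cZ_1\times\hh_1 .
\end{equation}
By Step 1, the left side has total mass at least $1/2$. Hence $Z_0\ge(n/2\pi)^{p/2}e^{-\tO(1)}$.

\emph{Step 3: the set $\cZ_1\times\hh_1$ has high probability.} The covariance of $\nu_A$ is at most $1/(2n)$. The norm bound for Gaussian Hermitian matrices then shows that $H\in\hh_1$ with high probability.

To control $\mu_0$, put $\tau=1/n$ and $A=\sqrt{1-\tau^2}\,G+\tau G'$, with $G$ and $G'$ independent samples of $\gamma$. Conditional on $G$, a Gaussian integral in the eigenbasis of $H$ gives
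\begin{equation}
 \big|\mathbb E\,e^{in(M(A),H)}\big|\le|\det(1-i\tau^2H)|^{-1}.
\end{equation}
At least $n/D$ eigenvalues of $H$ have modulus at least $c|H|/\sqrt N$. To see this, let $h=\max_e\|H_e\|$. If the largest $|c_v|$ exceeds $2zh$, all eigenvalues at that site qualify. Otherwise $h\ge c|H|/\sqrt N$, and some $H_e$ has two eigenvalues that differ by at least $h$. For each of the $n/D$ choices of the other indices at an end of $e$, one of the two resulting eigenvalues has modulus at least $h/2$.

The characteristic function is thus at most $(1+c\tau^4|H|^2/N)^{-n/2D}$. Since $n/D\gg p$, Fourier inversion bounds the conditional density of $M(A)$ by $e^{cp\log D}\le e^{c\ell D^2}$, uniformly in $G$.

Let $\mathcal B$ be the open set of points at distance more than $\ell^{K_1}x$ from the typical tensors, and define $\mathcal B'$ in the same way with half that distance. Gaussian concentration gives $\gamma(\mathcal B')\le e^{-\ell^{2K_1}D^2/4}$. Given $A\in\mathcal B$ with $|M(A)|\le1$, we have $G\in\mathcal B'$ with probability at least $1/2$, because $\|A-G\|$ is then typically $\tO(\tau)$. Let $\delta_s$ be the uniform density on the ball of radius $s$ in $\hh$. Then
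\begin{equation}
 Z_0\,\mu_0(\mathcal B)\le\liminf_{s\to0}\mathbb E\big[1_{\mathcal B}(A)\,\delta_s(M(A))\big]\le2\gamma(\mathcal B')\,e^{c\ell D^2}.
\end{equation}
With the lower bound on $Z_0$, this gives $\mu_0(\cZ\setminus\cZ_1)\le e^{-D^2}$.

\emph{Step 4: the coupling.} Integrating Eq.~\eqref{eq:density} now gives the upper bound on $Z_0$. Let $\gamma'$ be the law of $e^HA$ when $(A,H)$ is drawn from $d\mu_0\,d\nu_A$ and conditioned on $\cZ_1\times\hh_1$. The same equation shows that $\gamma'\le e^{\tO(1)}\gamma$.

If $\gamma'(U)\ge D^{-2}$, it follows that $\gamma(U)\ge e^{-\tO(1)}$. By Gaussian concentration, the $t$-neighborhood $U^t$ then has $\gamma(U^t)\ge1-D^{-2}$, for some $t\lesssim\epsilon$ independent of $U$. So $\gamma'(U)\le\gamma(U^t)+D^{-2}$ for every closed set $U$. By Strassen's theorem \cite{Strassen}, this inequality yields a coupling of $\gamma'$ and $\gamma$ at distance at most $t$, except with probability $D^{-2}$.
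\end{proof}

\section{Transport to the Fubini-Study measure}

Let $g_t$ be the Hermitian metric of $\omega_t=(1-t)\omega_0+t\omega_1$. On horizontal vectors,
\begin{equation}
 g_0(\zeta,\eta)=\langle\zeta,\eta\rangle,\qquad
 g_1(\zeta,\eta)=\frac{\langle d\Psi\,\zeta,d\Psi\,\eta\rangle}{\|\Psi\|^2}-\overline{\partial u(\zeta)}\,\partial u(\eta),\qquad
 \partial u(\eta)=\frac{\langle\Psi,d\Psi\,\eta\rangle}{\|\Psi\|^2}.
\end{equation}
Wherever $\Psi\ne0$ and $g_1>0$, define a horizontal velocity by
\begin{equation}\label{eq:moser}
 g_t(\dot A,\eta)=-\tfrac12\partial u(\eta)\qquad\text{for all horizontal }\eta .
\end{equation}
This flow preserves $\cZ$ and descends to $\cY$. Contracting its velocity with $\omega_t$ gives $-\frac i2(\bar\partial-\partial)u$, whose exterior derivative is $-i\partial\bar\partial u=-\partial_t\omega_t$. So the time-one map is injective and pulls $\omega_1$ back to $\omega_0$ on the open set where it is defined \cite{Moser}.

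\subsection*{The velocity}

The left side of the second formula in Eq.~\eqref{eq:overlap} is antiholomorphic in $A'$, and its main term is antilinear in $A'$. Take $A\in\cN(K,r/2)$ and apply Cauchy's estimate on the disc $A'=A+s\zeta$, $|s|\le r/(2\|\zeta\|)$. For any $\zeta$, and $\eta$ as in Lemma~\ref{lem:overlap}, this gives
\begin{equation}\label{eq:gram}
 \langle d\Psi\,\zeta,d\Psi\,\eta\rangle=\langle\zeta,(1+JSJ^*)\eta\rangle+\tO(D^{-\alpha})\|\zeta\| .
\end{equation}
Directions proportional to $A_v$ only rescale $\Psi$, so $\|d\Psi\|\lesssim1$ on $\cN(K,r/2)$.

Now let $A$ also be balanced. Horizontal vectors satisfy $SJ^*\eta=J^*\eta$, so Eqs.~\eqref{eq:overlap} and \eqref{eq:gram} give $g_t\ge g_0/2$. Put $\lambda=J^*A$. It has the entry $\Lambda_e$ at both ends of bond $e$, so $S\lambda=\lambda$. For a horizontal unit vector $\eta$, Lemma~\ref{lem:overlap} gives
\begin{equation}
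 \partial u(\eta)=\langle J\lambda,\eta\rangle+\tO(\epsilon).
\end{equation}

In the direction $\zeta=J\lambda$ we can use a much larger disc. Since $\|\Lambda_e\|\lesssim x$, the points $A+sJ\lambda$ with $|s|\le1$ lie in $\cN(K',r)$ for a larger constant $K'$. Applying Lemma~\ref{lem:overlap} with $K'$, the error in Eq.~\eqref{eq:gram} for this $\zeta$ is $\tO(\epsilon)$.

By Eq.~\eqref{eq:JJ}, $J^*J\lambda=\lambda+\tO(x^2)$, and also $\langle A_v,(J\lambda)_v\rangle=\tO(x^2)$. So $J\lambda$ is within $\tO(x^2)$ of a horizontal vector $\zeta_0$, and
\begin{equation}
 g_t(\zeta_0,\eta)=(1+t)\langle J\lambda,\eta\rangle+\tO(\epsilon).
\end{equation}
Comparing with Eq.~\eqref{eq:moser} and using $g_t\ge g_0/2$, we find
\begin{equation}\label{eq:ode}
 \dot A=-\frac{J\lambda}{2(1+t)}+\tO(\epsilon),\qquad
 \dot\Lambda_e=(J^*\dot A)_{ve}+\text{h.c.}=-\frac{\Lambda_e}{1+t}+\tO(\epsilon).
\end{equation}
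Errors in $\Lambda_e$ are measured in $\|\cdot\|_2$ from here on.

\subsection*{The trajectory}

Take $A(0)$, $G$ and $H$ from Lemma~\ref{lem:couple}, and work on the high-probability event where its bounds hold, $G$ is typical and Lemma~\ref{lem:overlap} applies. Put $\bar\Lambda_e=\bar\rho_e-1$ and $\beta_v=\sum_{e\ni v}[\bar\Lambda_e]_{ve}G_v$. Fix $K$ so that $\|H_e\|+\|\bar\Lambda_e\|\le\ell^Kx$. We have $A(0)=G-HG+\tO(\epsilon)$.

Along the path $e^{sH}A(0)$, Eq.~\eqref{eq:JJ} shows that the two marginals on bond $e$ move with velocities $\pm2H_e+\tO(\epsilon)$. Their mean therefore changes only by $\tO(\epsilon)$. The path ends within $\tO(\epsilon)$ of $G$, so
\begin{equation}\label{eq:initial}
 \Lambda_e(0)=\bar\Lambda_e+\tO(\epsilon).
\end{equation}
As long as the trajectory stays in $\cN(K,r/2)$, integrating Eq.~\eqref{eq:ode} gives
\begin{equation}\label{eq:traj}
 \Lambda_e(t)=\frac{\bar\Lambda_e}{1+t}+\tO(\epsilon),\qquad
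 A(t)=G-HG-\frac{t}{2(1+t)}\,\beta+\tO(\epsilon).
\end{equation}
The error $\tO(\epsilon)$ is less than $r/4$. Hence the trajectory cannot leave $\cN(K,r/2)$, and it exists up to $t=1$.

Let $G^\sharp_v=\prod_{e\ni v}[\bar\rho_e^{\,-1/4}]_{ve}G_v$, so that $\Psi(G^\sharp)=\Psi^\sharp(G)$. Both $G^\sharp$ and $e^HA(1)$ equal $G-\beta/4+\tO(\epsilon)$, and $\|\beta\|\lesssim x$. These two points and $G$ lie in the convex set $\cN(K,r/2)$, where $\|d\Psi\|\lesssim1$ and $\|\Psi\|$ is close to one. The tensors $e^HA(1)$ and $A(1)$ represent the same state. Therefore
\begin{equation}\label{eq:end}
 \dist\big(\Psi(A(1)),\Psi^\sharp(G)\big)\lesssim\epsilon,\qquad
 \dist\big(\Psi(A(1)),\Psi(G)\big)\lesssim x .
\end{equation}

\subsection*{Proof of the theorem}

The metric $g_1$ is positive definite at some point of $\cY$. So the contraction map from $\cY$ to $\cX$ is generically finite, of some degree $q$, and $\dim\cX=m$. It follows that the normalized measure $\omega_1^m$ maps to $\mu_{FS}$, and that $\int_\cY(\omega_1/2\pi)^m=q\deg\cX$.

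Let $U_0\subset\cY$ be the domain of the time-one map and $U_1$ its image. We have shown that $\mu_0(U_0)\ge1-cD^{-2}$. With Lemma~\ref{lem:budget},
\begin{equation}\label{eq:squeeze}
 (1-cD^{-2})\int_\cY\omega_0^m\le\int_{U_0}\omega_0^m=\int_{U_1}\omega_1^m\le\int_\cY\omega_1^m\le\int_\cY\omega_0^m .
\end{equation}
The flow carries $\omega_0^m$ on $U_0$ exactly to $\omega_1^m$ on $U_1$. By Eq.~\eqref{eq:squeeze}, the law of the state $\Psi(A(1))$ is thus within total variation $cD^{-2}$ of $\mu_{FS}$. We can couple it to equal $\Phi$ with high probability, and Eq.~\eqref{eq:end} proves part (a).

For part (b), combine Eqs.~\eqref{eq:squeeze} and \eqref{eq:vol0} with the value of $Z_0$ from Lemma~\ref{lem:couple}:
\begin{equation}
 q\deg\cX=m!\,\Big(\frac en\Big)^{Nn}\frac{(2\pi n)^{p/2}}{\vol\cK}\,e^{\tO(1)} .
\end{equation}
The group $\cK$ is an extension of $PU(D)^E$ by $U(1)^V$. In the Hilbert-Schmidt metric, $\vol U(D)=(2\pi)^{D(D+1)/2}/\prod_{j<D}j!$, and the center has length $2\pi\sqrt D$. In our metric this gives
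\begin{equation}
 \vol\cK=(2\pi)^N\left[\Big(\frac2D\Big)^{(D^2-1)/2}\frac{\vol U(D)}{2\pi\sqrt D}\right]^{|E|}.
\end{equation}
Stirling's formula for $(n-1)!$ now yields Eq.~\eqref{eq:degree}. \qed

\subsection*{Proof of Corollary~\ref{cor:singular}}

When $q=1$, a generic state determines its balanced tensors up to $\cK$, so $\tr\Lambda_e^2$ is a function of the state. For $\Psi(G)$ the balanced tensors are those of Step 1 in Lemma~\ref{lem:couple}, and the argument for Eq.~\eqref{eq:initial} gives $\Lambda_e=\bar\Lambda_e+\tO(\epsilon)$. For $\Phi$, Eq.~\eqref{eq:traj} gives $\Lambda_e=\bar\Lambda_e/2+\tO(\epsilon)$. The matrix $\bar\rho_e$ is a normalized $D\times D$ Wishart matrix with $2n/D$ samples. Its second moments give $\tr\bar\Lambda_e^2/x^2\to1/2$ in probability. Since $x^2=D^2/n$ and $\epsilon=x/D$, both limits follow. \qed

\end{document}
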